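# CONVERGENCE AND DISTRIBUTION THEORY FOR ITERATIVE LEAST SQUARES IN SEMIPARAMETRIC BINARY RESPONSE MODELS WITH MANY REGRESSORS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We derive the limiting distribution of the iterative least squares estimator of Wang and Zhou (1995) for the semiparametric binary response model. The estimator attains the semiparametric efficiency bound if and only if the errors are normal. A damped version of the iteration converges from every starting value, without smoothing, trimming, or log-concavity. With $k=O(n^\kappa)$ regressors, its error has order $\sqrt{k/n}$, up to logarithms, for every $\kappa<1$, and linear combinations of its coefficients are asymptotically normal for every $\kappa<1/2$. A change of weights makes it efficient for nonnormal errors as well. We also find the threshold for local stability of the undamped iteration.

## 1. Introduction

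Iterative least squares (ILS) estimates a binary response model with an unknown error distribution by repeating three cheap steps: estimate the error distribution at the current coefficients, impute the latent errors, and run a regression. Wang and Zhou (1995) proposed the procedure, with isotonic regression in the first step, but did not prove it consistent. Dominitz and Sherman (2005) substituted a trimmed nearest neighbor estimate and proved consistency of the modified procedure. Their result needs log-concave errors, a fixed number of regressors, and a starting value in a ball of unknown radius about the truth. It gives no rate, and for inference they pass to the much slower criterion of Klein and Spady (1993).

Their simulations suggest that far more is true. ILS worked from poor starting values and without log-concavity, and it was about as accurate as the efficient estimator. Its main attraction is speed when there are many regressors. To our knowledge, none of this has been explained, and no limiting distribution is available for either version of ILS.

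This paper supplies such a theory for the isotonic version. Let $k=O(n^\kappa)$ be the number of coefficients. We damp the iteration by shortening its step and bounding certain weights, and show that it then reaches accuracy $\sqrt{k/n}$, up to logarithms, from every starting value and for every $\kappa<1$. For $\kappa<1/2$ the iterates are asymptotically normal. This is nearly the condition $k^2/n\to0$ that Portnoy (1988) obtained for parametric exponential families. The limiting variance equals the bound of Chamberlain (1986) and Cosslett (1987) exactly when the errors are normal, and different weights attain the bound in general. The undamped iteration has the same limit if a certain eigenvalue is below two. If the eigenvalue exceeds two, it moves away from the truth even when started there.

The proofs do not use contraction of the sample mapping, which is discontinuous. In fact, we give a probit model in which the ILS mapping sends every fixed incorrect parameter value to infinity. Instead, we write ILS as a weighted isotonic score iteration whose weights are automatically smooth on the logit scale. We then prove a global inequality for this score, and a local expansion whose remainder has order $k/n+n^{-2/3}$, up to logarithms.

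The closest earlier work concerns constant weights. The Isotron of Kalai and Sastry (2009) and Kakade et al. (2011) is such an iteration, and our global inequality adapts their perceptron argument. They bound prediction error. Dai et al. (2021) obtain coefficient errors of order $n^{-1/3}$, up to logarithms, for a sparse variant. Groeneboom and Hendrickx (2018) and Balabdaoui, Groeneboom, and Hendrickx (2019) prove asymptotic normality of zero crossings of isotonic scores for fixed $k$ and bounded regressors. We borrow their device of centering the regressors by a function that is constant on the level sets of the fit. Khan, Tamer, and Yao (2026) analyze a sieve iteration with a large region of convergence for fixed $k$, and Chen, Tamer, and Yao (2026) give an online procedure.

For growing $k$, Khan et al. (2023) study kernel and sieve gradient iterations. Their kernel theory needs $k\log k=O(\log n)$, and their theorem for a known error distribution assumes $k^5(\log k)^2/n\to0$. Fan et al. (2020) obtain the rate $\sqrt{k/n}$ for rank estimators, which require global maximization of a discontinuous criterion. Their conditions for normality include $k^5/n\to0$. Larger dimensions can be handled for Gaussian or elliptical regressors (Eftekhari, Banerjee, and Ritov, 2021; Sawaya, Uematsu, and Imaizumi, 2024). We assume neither symmetry nor sparsity.

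Section 2 develops the theory for general weights. Section 3 applies it to ILS. Section 4 gives two examples in which the undamped iteration fails, and Section 5 concludes. Proofs are in an appendix.

## 2. Theory

Consider the model
$$Y=\mathbf 1\{u\le V\},\qquad V=Z+W'\beta_0,$$
where $Z$ is a scalar regressor whose coefficient is normalized to unity and $W\in\mathbb R^k$. The intercept is absorbed in $u$, which has a fixed but unknown distribution function $F$. The dimension $k$, the vector $\beta_0$, and the law of $(Z,W)$ may change with $n$. When they do not, we call the design *fixed*.

A dot denotes a derivative. Put $\sigma^2=F(1-F)$ and $\lambda=\operatorname{logit}F$, and let
$$m(v)=\mathbb E[W\mid V=v],\qquad \xi=W-m(V),\qquad \varepsilon=Y-F(V).$$
The letters $c,C$ denote positive constants free of $n$, and $\ell$ denotes a factor of the form $C(\log n)^C$. All three may change from one appearance to the next. A nonrandom sequence is *negligible* if it is $o((\log n)^{-p})$ for every $p$. We write $wp\to1$ for "with probability tending to one," $P_n$ for a sample average, $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ for the operator norm.

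**A0.** $(Y_j,Z_j,W_j)_{j=1}^n$ are iid, $u$ is independent of $(Z,W)$, and $k=O(n^\kappa)$ for some $\kappa\in[0,1)$.

**A1.** $u$ has moments of all orders and a positive Lipschitz density $f$, and
$$c(1+|v|)^{-C}\le\dot\lambda(v)\le C(1+|\lambda(v)|)^C.$$

**A2.** $\mathbb EW=0$, $\mathbb EWW'=I_k$, $\mathbb Ee^{c|V|}\le2$, and $\mathbb Ee^{c|a'W|}\le2$ for all unit vectors $a$.

**A3.** Given $W$, $V$ has a positive, locally absolutely continuous density $g(v\mid W)$ with
$$|\partial_v\log g(v\mid W)|\le C(1+|v|+\alpha(W))^C,$$
where $\alpha\ge0$ and $\mathbb Ee^{c\alpha(W)}\le2$.

A1 covers the normal, logistic, Laplace, and extreme value laws, and all finite normal mixtures. The first two conditions in A2 are normalizations. A3 holds, for example, if $Z$ is a function of $W$ plus independent normal, logistic, or Laplace noise. The components of $W$ may be discrete, skewed, and dependent.

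For $\phi\in\mathbb R^k$ write $\delta=\phi-\beta_0$ and $T=Z+W'\phi=V+W'\delta$. Let $\hat F_\phi$ be the isotonic regression of the $Y_j$ on the $T_j$. We extend it to a right-continuous step function that jumps only at the $T_j$ and vanishes to their left.

Fix sequences $c_n\to\infty$ and $L_n$, both bounded by powers of $\log n$. Let $\mathcal O_n$ be the set of functions $\Omega:[0,1]\to[1/c_n,c_n]$ that are constant on $[0,1/n]$ and on $[1-1/n,1]$ and are $L_n$-Lipschitz as functions of $\operatorname{logit}p$. Put $\mathcal W_n=\{\Omega\circ F:\Omega\in\mathcal O_n\}$. A *weighting rule* assigns to each $\phi$ a function $\Omega_\phi\in\mathcal O_n$, which may depend on the sample. We write $w_\phi=\Omega_\phi\circ F$.

Let $\hat\Sigma$ be the sample covariance matrix of $W$, and let $\eta_n\in[1/\ell,1]$ be a nonrandom step length. Define
$$S_n(\phi)=P_n\big[W\,\Omega_\phi(\hat F_\phi(T))\,(Y-\hat F_\phi(T))\big],\qquad \hat M_n(\phi)=\phi+\eta_n\hat\Sigma^{-1}S_n(\phi),\tag{1}$$
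and $\hat\beta^i=\hat M_n(\hat\beta^{i-1})$. Put
$$r=\sqrt{k/n}+n^{-1/3}.$$
The first result says that $S_n$ points toward $\beta_0$ everywhere outside a small ball.

**LEMMA 1:** *Suppose A0 through A3 hold. For any weighting rule, $wp\to1$ there is, for every $\phi\in\mathbb R^k$, a number $J\ge0$ such that*

(i) $-\delta'S_n(\phi)\ge J/2-\ell r^2$

(ii) $|S_n(\phi)|^2\le Cc_nJ+\ell r^2$

(iii) $J\ge c\,(\inf\Omega_\phi)\min(|\delta|^2,1)-r^2$.

For a positive function $w$ define
$$\Psi_w=P_n[w(V)\xi\varepsilon],\quad A_w=\mathbb E[(wf)(V)\,\xi\xi'],\quad B_w=\mathbb E[(w\sigma)^2(V)\,\xi\xi'],\quad \Lambda_w=A_w^{-1}B_wA_w^{-1}.$$

**LEMMA 2:** *Suppose A0 through A3 hold. For any weighting rule, $wp\to1$, for all $|\delta|\le1$,*
$$\big|S_n(\phi)-\Psi_{w_\phi}+A_{w_\phi}\delta\big|\le\ell(|\delta|^2+r^2).$$

These two lemmas give global convergence.

**THEOREM 3:** *Suppose A0 through A3 hold and $\eta_nc_n\to0$. For any weighting rule, $wp\to1$,*
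$$|\hat\beta^i-\beta_0|\le\ell\sqrt{k/n}$$
*simultaneously for all $\hat\beta^0\in\mathbb R^k$ and all $i\ge C(c_n/\eta_n)(|\hat\beta^0-\beta_0|^2+\log n)$.*

For a limiting distribution, the weights must stabilize near $\beta_0$. Write $|w|_\sigma^2=\mathbb E[(w\sigma)^2(V)]$.

**DEFINITION.** *Let $w$ be positive and continuous, and let $0<\gamma<\min\{1/3,(1-\kappa)/2\}$. A weighting rule settles at $w$ with radius $n^{-\gamma}$ if there are nonrandom $w_n\in\mathcal W_n$ and a negligible $\rho_n$ such that*

(i) *$wp\to1$, $|w_\phi-w_n|_\sigma\le\rho_n$ for all $|\delta|\le n^{-\gamma}$*

(ii) *$w_n\to w$ uniformly on bounded sets, and $\sup_{n,v}w_n(v)\sigma(v)<\infty$.*

**THEOREM 4:** *Suppose A0 through A3 hold, the rule settles at $w$ with radius $n^{-\gamma}$, and $\limsup\eta_n\|A_w\|<2$. Let $\hat\beta^0$ and $i(n)$, possibly random, satisfy $|\hat\beta^0-\beta_0|\le n^{-\gamma}$ and $i(n)\ge C\eta_n^{-1}\log n$ $wp\to1$, with $C$ large enough. Then*
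$$|\hat\beta^{i(n)}-\beta_0-A_w^{-1}\Psi_w|=o_p(\sqrt{k/n}).\tag{2}$$
*If also $\kappa<1/2$, then for every nonrandom sequence of unit vectors $a$,*
$$\sqrt n\,a'(\hat\beta^{i(n)}-\beta_0)\big/\sqrt{a'\Lambda_wa}\ \Longrightarrow\ N(0,1).\tag{3}$$

**REMARK 1.** When $k$ grows, (3) does not follow from (2). A direct bound on the effect of estimating the weights would require $\rho_n=o(k^{-1/2})$. We cannot assume this for ILS, whose weights involve integrals of $F$ over regions with few observations. The proof instead controls the set of all directions into which the iteration can carry the single vector $a$. The entropy bound for this set does not involve $k$.

## 3. Application to Iterative Least Squares

Fix $\phi$, and let $T_-$ and $T_+$ be the smallest and largest of the $T_j$. With $p_j=\hat F_\phi(T_j)$, the estimates of $\nu(t)=\mathbb E[u\mid u\le t]$ and $\pi(t)=\mathbb E[u\mid u>t]$ at $T_j$ are
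$$\hat\nu_j=T_j-\frac1{p_j}\int_{T_-}^{T_j}\hat F_\phi,\qquad \hat\pi_j=T_j+\frac1{1-p_j}\int_{T_j}^{T_+}(1-\hat F_\phi).$$
Impute $\hat u_j=\hat\nu_j$ if $Y_j=1$ and $\hat u_j=\hat\pi_j$ if $Y_j=0$. The *ILS mapping* sends $\phi$ to the vector of slopes in the regression of $W_j'\phi-\hat u_j$ on $W_j$ and a constant.¹

To put this mapping in the form (1), define, for $0<p<1$,
$$\hat\Omega_\phi(p)=\int_{T_-}^{T_+}\min\Big\{\frac{\hat F_\phi(t)}p,\ \frac{1-\hat F_\phi(t)}{1-p}\Big\}dt.\tag{4}$$
Then $\hat\pi_j-\hat\nu_j=\hat\Omega_\phi(p_j)$. Also, $p_j\hat\nu_j+(1-p_j)\hat\pi_j$ equals $\hat\mu=T_+-\int_{T_-}^{T_+}\hat F_\phi$ for every $j$. Hence
$$\hat u_j=\hat\mu-\hat\Omega_\phi(p_j)(Y_j-p_j),$$
where the last term is read as zero if $p_j\in\{0,1\}$. These terms sum to zero on each level set of $\hat F_\phi$. So the ILS mapping is (1) with $\eta_n=1$ and weights $\hat\Omega_\phi$.

Let $\bar p$ denote $p$ clipped to $[1/n,1-1/n]$, and let $[x]_n$ denote $x$ clipped to $[1/c_n,c_n]$. Fitted values in $(0,1)$ satisfy $\bar p_j=p_j$. *Damped ILS* is the iteration (1) with
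$$\Omega_\phi(p)=[\hat\Omega_\phi(\bar p)]_n,\qquad \eta_nc_n\to0 .$$
Put $w_F=\pi-\nu$.

**LEMMA 5:** *The functions $[\hat\Omega_\phi(\bar p)]_n$ form a weighting rule. If A0 through A3 hold with $\kappa<1/2$, this rule settles at $w_F$ with radius $n^{-1/4}$.*

Our main result follows from Lemma 5 and Theorems 3 and 4.

**THEOREM 6:** *Suppose A0 through A3 hold. Start damped ILS at any $\hat\beta^0\in\mathbb R^k$, possibly random, and let*
$$i(n)\ge\eta_n^{-2}(|\hat\beta^0-\beta_0|^2+\log n).$$
*Then $|\hat\beta^{i(n)}-\beta_0|\le\ell\sqrt{k/n}$ $wp\to1$. If $\kappa<1/2$, then (2) and (3) hold with $w=w_F$.*

**REMARK 2.** The limit does not depend on $c_n$ or $\eta_n$, and both may change arbitrarily slowly. From a start at bounded distance, the number of iterations is therefore $\log n$ times an arbitrarily slowly growing factor. After prewhitening, an iteration costs $O(nk+n\log n)$ operations.

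**REMARK 3.** Inference does not require an estimate of $\Lambda_{w_F}$. Estimates of $a'\beta_0$ from a fixed number of equal, disjoint subsamples are independent and, by (3), asymptotically normal with a common variance. The Student interval formed from them is thus asymptotically valid (cf. Ibragimov and Müller, 2010).

The next result concerns ILS with no modification at all.

**THEOREM 7:** *Suppose A0 through A3 hold with $\kappa<1/2$, and let $\hat M_n$ be the undamped ILS mapping.*

(i) *Suppose $\limsup\|A_{w_F}\|<2$, as is the case whenever $f$ is log-concave. If $|\hat\beta^0-\beta_0|\le n^{-1/4}$ and $i(n)/\log n\to\infty$, then (2) and (3) hold with $w=w_F$.*

(ii) *If the design is fixed and $\|A_{w_F}\|>2$, then $wp\to1$ the iterates started at $\beta_0$ leave the ball of radius $n^{-1/4}$ about $\beta_0$ within $C\log n$ steps.*

(iii) *If the design is fixed, $\tilde\beta=O_p(1)$, and $\hat M_n(\tilde\beta)-\tilde\beta=o_p(n^{-1/2})$, then $\sqrt n(\tilde\beta-\beta_0)\Longrightarrow N(0,\Lambda_{w_F})$, whatever the value of $\|A_{w_F}\|$.*

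Part (iii) shows that ILS has no spurious fixed points in bounded sets.

We turn to efficiency. The bound for this model is $\mathcal I^{-1}$, where
$$\mathcal I=\mathbb E[(f/\sigma)^2(V)\,\xi\xi']=A_{\dot\lambda}=B_{\dot\lambda}.$$
Let $\mathcal K(x)=(1-|x|)^+$, let $h_n\to0$ with $1/h_n\le\ell$, and put $\bar T=P_nT$. Define
$$\frac1{\Omega^*_\phi(p)}=\Big[\frac1{h_n}\int_{\bar T-\log n}^{\bar T+\log n}\mathcal K\Big(\frac{\operatorname{logit}\hat F_\phi(t)-\operatorname{logit}\bar p}{h_n}\Big)dt\Big]_n .$$

**THEOREM 8:** *Suppose A0 through A3 hold.*

(i) *$\Lambda_{w_F}=\mathcal I^{-1}$ if and only if $u$ is normal.*

(ii) *Run (1) with weights $\Omega^*_\phi$ and $\eta_nc_n\to0$, from any start, with $i(n)$ as in Theorem 6. Then (2) holds with $w=\dot\lambda$. If $\kappa<1/2$, then (3) holds with $\Lambda_w=\mathcal I^{-1}$.*

**REMARK 4.** Part (i) parallels a known property of least squares imputation in censored regression (see Ritov, 1990). Part (ii) shows that a single iteration, started anywhere, can replace the two-stage procedure of Dominitz and Sherman (2005).

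## 4. Two Examples

In both examples $k=1$, $\beta_0=0$, and $Z$ is standard normal and independent of $W$. Both satisfy A0 through A3. We use the following consequence of (4):
$$\int_{T_-}^{T_+}\hat F_\phi(1-\hat F_\phi)\ \le\ \hat\Omega_\phi(p)\ \le\ T_+-T_- .\tag{5}$$

**EXAMPLE 1 (the unit step can be too long).** Let $W$ be standard normal, and let $u$ be an equal mixture of $N(0,1)$ and $N(0,M^2)$. As in (5), $w_F\ge\int F(1-F)$, which tends to infinity with $M$. Since $\mathbb Ef(Z)$ stays bounded away from zero, $A_{w_F}=\mathbb E[(w_Ff)(Z)]>2$ for large $M$. Theorem 7(ii) then applies. So log-concavity cannot simply be dropped for the undamped iteration.

**EXAMPLE 2 (the weights can explode).** Let $u$ be standard normal, and let $W$ be Laplace with unit variance. We claim that the undamped mapping satisfies $|\hat M_n(\phi)|\to\infty$ in probability for every fixed $\phi\ne0$.

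With $b=\sqrt2/|\phi|$,
$$\mathbb P\{Y=1\mid T=t\}=\mathbb E[F(Z)e^{-b|t-Z|}]\big/\mathbb Ee^{-b|t-Z|}.$$
Since $\big||t-Z|-|t|\big|\le|Z|$, this lies in $[2\theta,1-2\theta]$ for all $t$ and some $\theta>0$.

Fix $M$. The value $\hat F_\phi(-M)$ is at least the minimum over $t\ge-M$ of the average of $\{Y_j:T_j\le t\}$. By the Glivenko–Cantelli theorem, $\hat F_\phi(-M)\ge\theta$ $wp\to1$. Likewise $\hat F_\phi(M)\le1-\theta$. Since $M$ is arbitrary, (5) shows that $\inf\hat\Omega_\phi\to\infty$ in probability. Also, $T_+-T_-=O_p(\log n)$, so clipping at $c_n=(\log n)^2$ has no effect. Parts (i) and (iii) of Lemma 1 now prove the claim.

Thus the ILS mapping is not an asymptotic contraction mapping, in the sense of Dominitz and Sherman (2005), on any fixed ball about $\beta_0$. This is so even though the errors and the regressors are log-concave.²

## 5. Summary

Damped ILS converges from any starting value at nearly the parametric rate when $k=O(n^\kappa)$ with $\kappa<1$, and it is asymptotically normal when $\kappa<1/2$. It is efficient precisely for normal errors, and a reweighted version is efficient in general. The undamped procedure has the same limiting distribution at its fixed points, and its local stability is decided by whether $\|A_{w_F}\|$ is below or above two. We have not shown that the exponent $1/2$ is sharp for ILS, and we have not derived a limiting distribution for the intercept.³

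## NOTES

1. This is the procedure of Wang and Zhou (1995), written with the scale normalization of Dominitz and Sherman (2005). Mass that the isotonic fit leaves unlocated is placed at the extreme index values.

2. The example does not contradict the consistency theorem of Dominitz and Sherman (2005). Their assumptions A7 and A8 require $\mathbb P\{Y=1\mid T=t\}$ to tend to zero and one in the tails for all $\phi$ near $\beta_0$. We make no such requirement, though our moment conditions are stronger than theirs.

3. For $\kappa<1/2$, the proof of Lemma 5 shows that $\hat\mu\to\mathbb Eu$ in probability, uniformly over $|\delta|\le n^{-1/4}$. So the intercept is estimated consistently.

## APPENDIX

Below, $P$ denotes expectation over a new observation with all estimated quantities held fixed, and $\|h\|_p=(P|h|^p)^{1/p}$. The letter $a$ denotes a unit vector, $m_a=a'm$, and $\eta=\eta_n$. Inequalities are asserted for large $n$. For symmetrization, contraction, and Dudley's entropy bound, see Boucheron, Lugosi, and Massart (2013, Chapters 11 and 13).

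**LEMMA 1A:** *Under A1 through A3, uniformly in $a$ and $\phi$:*

(i) *$T$ has a density bounded by $C$, and the density of $V$ satisfies $g(v)\ge\exp\{-C(1+|v|)^C\}$.*

(ii) *$m_a$ is locally absolutely continuous, and $|m_a(v)|+|\dot m_a(v)|\le C(1+|v|)^C$.*

(iii) *For bounded $\psi$, $|P\psi(W,T)-P\psi(W,V)|\le C|\delta|\,\|\psi(W,T)\|_2+C|\delta|^2\sup|\psi|$.*

(iv) *For nondecreasing $H$, $P(F(V)-H(T))^2\ge c\min(|\delta|^2,1)$.*

(v) *$P[\mathbf 1\{0\le V\le1\}(a'\xi)^2]\ge c$.*

**PROOF.** Let $\iota(W)=\mathbb E[(\partial_v\log g(V\mid W))^2\mid W]$. Each moment of $\iota$ is bounded, and $\sup_vg(v\mid W)\le\int|\partial_vg|\le\iota^{1/2}$. This bounds the density of $T$.

Let $\tilde W$ be an independent copy of $W$. The variable $a'(W-\tilde W)$ is symmetric, with variance 2 and bounded fourth moment. By the Paley–Zygmund inequality, $\mathbb P\{a'(W-\tilde W)\ge1\}\ge3\theta$ for a constant $\theta>0$. Choose a constant $M$ so that
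$$\mathcal G=\{W:\alpha(W)\le M,\ \mathbb E[|V|\mid W]\le M\}$$
has probability at least $1-\theta$. For $W\in\mathcal G$, $g(\cdot\mid W)\ge1/(8M)$ somewhere in $[-2M,2M]$. Integrating the bound in A3 gives $g(v\mid W)\ge\exp\{-C(1+|v|)^C\}$ on $\mathcal G$. This proves (i).

Let $X=1+|a'W|+\alpha(W)$. For fixed $j$ and any $x>0$,
$$\mathbb E[X^j\mid V=v]\le x^j+\mathbb E[X^j\mathbf 1\{X>x\}\iota^{1/2}]/g(v)\le x^j+Ce^{-cx}/g(v).$$
By (i), taking $x=C(1+|v|)^C$ bounds this by a polynomial in $|v|$. Now $m_a(v)=\mathbb E[a'Wg(v\mid W)]/g(v)$. By Fubini's theorem, the numerator and denominator are absolutely continuous, and
$$\dot m_a(v)=\mathbb E[(a'W-m_a(v))\,\partial_v\log g(v\mid W)\mid V=v].$$
This proves (ii).

Let $g_1,g_0$ be the conditional densities of $T$ and $V$ given $W$. They are translates, so
$$\mathbb E\int(\sqrt{g_1}-\sqrt{g_0})^2\le\mathbb E[(W'\delta)^2\iota]/4\le C|\delta|^2.$$
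Since $g_1-g_0=2\sqrt{g_1}(\sqrt{g_1}-\sqrt{g_0})-(\sqrt{g_1}-\sqrt{g_0})^2$, the Cauchy–Schwarz inequality gives (iii).

The event $\mathcal E=\{W,\tilde W\in\mathcal G,\ a'(W-\tilde W)\ge1\}$ has probability at least $\theta$. For (iv), take $a=\delta/|\delta|$ and $x=\min(|\delta|,1)$. On $\mathcal E$ we have $H(v+W'\delta)\ge H(v+x+\tilde W'\delta)$. So, for $v\in[0,1]$,
$$cx\le F(v+x)-F(v)\le[F(v+x)-H(v+x+\tilde W'\delta)]+[H(v+W'\delta)-F(v)].$$
Square, integrate over $v\in[0,1]$ and over $\mathcal E$, and use $g(v\mid W)\ge c$ on $[0,2]\times\mathcal G$. This gives (iv). For (v), argue in the same way from $1\le|a'W-m_a(v)|+|a'\tilde W-m_a(v)|$. □

By A1, $f$ is bounded, and $f=\dot\lambda\sigma^2\le C\sigma$ because $\sigma\le e^{-|\lambda|/2}$. Each $w\in\mathcal W_n$ varies only where $|\lambda|\le\log n$, so it is $\ell$-Lipschitz on $\mathbb R$. Also, $\mathbb E\xi\xi'\preceq I_k$ and $\|a'\xi\|_4\le C$. With Lemma 1A(v), these facts give, for $w,\tilde w\in\mathcal W_n$,
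$$(c/c_n)I_k\preceq A_w\preceq Cc_nI_k,\qquad\|A_w-A_{\tilde w}\|\le C|w-\tilde w|_\sigma.\tag{6}$$
The second bound holds for any $w,\tilde w$ of finite norm.

**LEMMA 2A:** *Let $1\le d\le n$ and $r_d=\sqrt{d/n}+n^{-1/3}$. Let $\mathcal H$ be a class of functions bounded by $\ell$. Suppose that, on any $n$ points and for each $\epsilon\ge1/n$, it is covered by $\exp\{\ell(d+1/\epsilon)\}$ sup-norm balls of radius $\epsilon$. Then with probability at least $1-1/n$, for all $h\in\mathcal H$,*
$$|(P_n-P)h|\le\ell\big(x\sqrt{d/n}+\sqrt{x/n}\big),\qquad x=\|h\|_2+r_d.$$

**PROOF.** Fix $x\ge r_d$ and restrict attention to $\|h\|_2\le x$. Let $R$ be the expected supremum of the absolute Rademacher averages, and let $y^2=\mathbb E\sup P_nh^2$. Symmetrization and contraction give $y^2\le x^2+\ell R$. Dudley's bound, stopped at $1/n$, and Jensen's inequality give
$$R\le C/n+\ell\big(y\sqrt{d/n}+\sqrt{y/n}\big)\le\ell r_d(y+r_d).$$
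Hence $y\le\ell x$, and so $R\le\ell(x\sqrt{d/n}+\sqrt{x/n})$. By the inequality of Bousquet (2002), with probability at least $1-e^{-t}$,
$$\sup|(P_n-P)h|\le C\big(R+x\sqrt{t/n}+\ell t/n\big).$$
Take $t=2\log n$ and a union bound over the $O(\log n)$ relevant values $x=2^jr_d$. □

Let $K=C\log n$, with $C$ so large that $|V|$ and each $|a'W|$ exceed $K$ with probability at most $n^{-20}$. Let $\zeta_a$ be $a'W$ clipped to $[-K,K]$. Let $\tau$ indicate that $V$ and all coordinates of $W$ lie in $[-K,K]$. Then $P(1-\tau)\le n^{-18}$. We work on the event that $\tau=1$ at every observation, which holds $wp\to1$.

Call the following functions *basic*: $Y$; the $\zeta_a$; and all $G(Z+W'\phi)$, where $\phi\in\mathbb R^k$ and $G$ has supremum and total variation at most a given $\ell$.

**LEMMA 3A:** *Under A0 and A2, the following hold $wp\to1$.*

(i) *For all $h$ of the form $\tau$ times a fixed polynomial in basic functions, with $x=\|h\|_2+r$,*
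$$|(P_n-P)h|\le\ell\min\{rx,\ \sqrt{xk/n}\}.$$

(ii) $\sup_aP_n|a'W-\zeta_a|\le\ell k/n$.

(iii) $\|P_nWW'-I_k\|+\|\hat\Sigma-I_k\|\le\ell\sqrt{k/n}$.

**PROOF.** As $\phi$ varies, the index values of $n$ points take at most $n^{2k}$ weak orderings, since these correspond to the faces of an arrangement of at most $\binom n2$ hyperplanes. Each $G$ is a difference of two monotone functions bounded by $\ell$. For a given ordering, rounding such a function to a grid of mesh $\epsilon$ yields at most $(n+1)^{\ell/\epsilon+1}$ vectors. On $\{\tau=1\}$, $\zeta_a$ is $K\sqrt k$-Lipschitz in $a$. A fixed polynomial is $\ell$-Lipschitz in arguments bounded by $\ell$. So Lemma 2A applies with $d=k$, and (i) follows because $n^{-1/3}\le x\le\ell$.

For fixed $a$, A2 gives $\mathbb Ee^{c|a'W-\zeta_a|}\le1+1/n$. Hence $\mathbb P\{cnP_n|a'W-\zeta_a|>t\}\le e^{1-t}$. Take $t=4k\log n$ and a union bound over an $n^{-2}$-net of the sphere with at most $(3n^2)^k$ points. The error off the net is at most $K\sqrt k/n^2$. This proves (ii).

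By the matrix Bernstein inequality (Tropp, 2012), with probability at least $1-2ke^{-t}$,
$$\|(P_n-P)\tau WW'\|\le C\big(\sqrt{kK^2t/n}+kK^2t/n\big).$$
Take $t=2\log n$. Since $\|P(1-\tau)WW'\|\le Cn^{-9}$ and $|P_nW|^2=O_p(k/n)$, (iii) follows. □

Apply (i) and (ii) to $\tau(\zeta_a-m_a(V))w(V)\varepsilon$, which has mean zero, and to differences of such functions. We get, $wp\to1$, for all $w,\tilde w\in\mathcal W_n$,
$$|\Psi_w|\le\ell\sqrt{k/n},\qquad|\Psi_w-\Psi_{\tilde w}|\le\ell(|w-\tilde w|_\sigma+r)^{1/2}\sqrt{k/n}.\tag{7}$$

**PROOF OF LEMMA 1.** Write $H=\hat F_\phi(T)$, $\Omega=\Omega_\phi$, and $w=w_\phi$. Let $q$ be $F^{-1}(H)$ clipped to $[-K-1,K+1]$. Put
$$U=V-q,\qquad\Delta=F(V)-H,\qquad J=P[\tau\,\Omega(H)\,U\Delta].$$
The functions $H$, $q$, $\Omega(H)$, and $m_a(q)$ are basic. On $\{\tau=1\}$, the functions $V$, $F(V)$, $w(V)$, and $m_a(V)$ agree with basic functions.

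We claim that, on $\{\tau=1\}$,
$$\Delta^2\le CU\Delta,\qquad U^2\sigma^2(V)\le\ell U\Delta,\qquad|\Omega(H)-w(V)|\le\ell|U|.\tag{8}$$
Indeed, either $H=F(q)$, or else $|U|\ge1$ and $F(q)$ lies between $F(V)$ and $H$. In both cases $U$ and $\Delta$ have the same sign, and the first and third bounds follow. The logarithm of the logistic density is 1-Lipschitz, so
$$|\Delta|\ge|F(V)-F(q)|\ge\sigma^2(V)\big(1-e^{-|\lambda(V)-\lambda(q)|}\big).$$
By A1, $|\lambda(V)-\lambda(q)|\ge|U|/\ell$. Since $|U|\le2K+1$, the second bound follows.

Let $B$ be the set of observations in one level set of the isotonic fit. Monotonicity is preserved if the fit is moved slightly in either direction on $B$, or raised slightly on $\{j\in B:T_j>t\}$. Hence the residuals sum to zero on $B$, and their sum over $\{j\in B:T_j>t\}$ is nonpositive. Integrating over $t\ge\min_BT_j$ gives
$$\sum_{j\in B}(Y_j-H_j)=0,\qquad\sum_{j\in B}T_j(Y_j-H_j)\le0.\tag{9}$$
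Both $\Omega(H)$ and $q$ are constant on $B$. Therefore
$$-\delta'S_n(\phi)=P_n[\Omega(H)(V-T)(Y-H)]\ge P_nh,\qquad h=\tau\,\Omega(H)U(\varepsilon+\Delta).$$
Here $Ph=J$, and $Ph^2\le\ell J$ by (8). Lemma 3A gives $P_nh\ge J-\ell r(\sqrt J+r)\ge J/2-\ell r^2$. This is (i).

By Lemma 3A, $a'S_n(\phi)=P[\tau\zeta_a\Omega(H)\Delta]+O(\ell r)$ uniformly. By the Cauchy–Schwarz inequality and (8), the square of the first term is at most $Cc_nJ$. This is (ii).

Finally, (8) gives $J\ge c(\inf\Omega)P\tau\Delta^2$. Part (iii) follows from Lemma 1A(iv) and $P(1-\tau)\le n^{-18}$. □

**PROOF OF LEMMA 2.** Keep the preceding notation, and put $s=|\delta|+r$ and $D=F-\hat F_\phi$. Parts (i) and (ii) of Lemma 1 give $J\le\ell|\delta|(\sqrt J+r)+\ell r^2$. With (8) and the boundedness of $f$, this yields
$$J\le\ell s^2,\qquad|S_n(\phi)|\le\ell s,\qquad\|D(T)\|_2\le\|\Delta\|_2+C|\delta|\le\ell s.\tag{10}$$

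Let $\chi:\mathbb R\to[0,1]$ be 1-Lipschitz, equal to one on $[-K,K]$, and zero outside $[-K-1,K+1]$. Define
$$\Gamma(v)=(\zeta_a-m_a(v))\,w(v)\chi(v),\qquad\hat\Gamma=(\zeta_a-m_a(q))\,\Omega(H).$$
For each $W$, $\Gamma$ is bounded by $\ell$ and is $\ell$-Lipschitz. On $\{\tau=1\}$, $|\hat\Gamma-\Gamma(V)|\le\ell|U|$ by (8) and Lemma 1A(ii). By the choice of $K$,
$$\|\Gamma(V)-w(V)a'\xi\|_2\le\ell n^{-2}.\tag{11}$$

By (9), subtracting $m_a(q)$ from $a'W$ does not change $a'S_n(\phi)$. Lemma 3A(ii) then gives
$$a'(S_n(\phi)-\Psi_w)=P_nh+O(\ell k/n),\qquad h=\tau\big[(\hat\Gamma-\Gamma(V))\varepsilon+\hat\Gamma\Delta\big].$$
By (8), $Ph^2\le\ell J$ and $Ph=P[\tau\Gamma(V)\Delta]+O(\ell J)$. So Lemma 3A(i) and (10) give
$$a'(S_n(\phi)-\Psi_w)=P[\Gamma(V)(F(V)-F(T))]+P[\Gamma(V)D(T)]+O(\ell s^2).$$

Since $f$ is Lipschitz, the first term is $-P[\Gamma(V)f(V)W'\delta]+O(\ell|\delta|^2)$. By (11) and $\mathbb E[\xi\mid V]=0$, this is $-a'A_w\delta+O(\ell s^2)$. For the second term, use in turn the Lipschitz property of $\Gamma$, Lemma 1A(iii), and (11), together with (10):
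$$P[\Gamma(V)D(T)]=P[\Gamma(T)D(T)]+O(\ell s^2)=P[\Gamma(V)D(V)]+O(\ell s^2)=O(\ell s^2).$$
All bounds are uniform in $a$ and $\phi$. □

Write $\delta_i=\hat\beta^i-\beta_0$, and let $A_i,\Psi_i$ be $A_{w_\phi},\Psi_{w_\phi}$ at $\phi=\hat\beta^i$. Lemma 2, (10), and Lemma 3A(iii) show that, whenever $|\delta_i|\le1$,
$$\delta_{i+1}=(I_k-\eta A_i)\delta_i+\eta\Psi_i+\eta R_i,\qquad|R_i|\le\ell(|\delta_i|^2+r^2).\tag{12}$$

**PROOF OF THEOREM 3.** Let $x_i=\delta_i'\hat\Sigma\delta_i$ and $S=S_n(\hat\beta^i)$. The eigenvalues of $\hat\Sigma$ lie in $[1/2,2]$ $wp\to1$. By Lemma 1 and $\eta c_n\to0$,
$$x_{i+1}=x_i+2\eta\delta_i'S+\eta^2S'\hat\Sigma^{-1}S\le x_i-\eta J/2+\eta\ell r^2\le x_i-\theta\min(x_i,1)+\theta\ell r^2,$$
where $\theta=c\eta/c_n$. Note that $\ell r^2\to0$. While $x_i>1$, it falls by at least $\theta/2$ per step. Once $x_i\le1$ it stays so, and $x_{i+1}\le(1-\theta)x_i+\theta\ell r^2$. Hence $|\delta_i|\le\ell r$ for all $i\ge C(x_0+\log n)/\theta$.

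From then on, (6), (7), (12), and $r^2\le C\sqrt{k/n}$ give
$$|\delta_{i+1}|\le(1-c\eta/c_n)|\delta_i|+\eta\ell\sqrt{k/n}.$$
A further $C(c_n/\eta)\log n$ steps complete the proof. The events used do not depend on the starting value. □

**PROOF OF THEOREM 4.** Put $A=A_{w_n}$, $\Psi=\Psi_{w_n}$, and
$$\mathcal W^*=\{\tilde w\in\mathcal W_n:|\tilde w-w_n|_\sigma\le\rho_n\}.$$
The laws of $V$ are tight, so part (ii) of the definition gives $\|((w_n-w)\sigma)(V)\|_4\to0$. Since $w\sigma$ is bounded and $f\le C\sigma$, Lemma 1A(v) shows that the eigenvalues of $A_w$ and $B_w$ lie in $[c,C]$. By (6) and the condition on $\eta\|A_w\|$,
$$\|I_k-\eta A_{\tilde w}\|\le1-c\eta\quad\text{for all }\tilde w\in\mathcal W^*.$$

If $|\delta_i|\le n^{-\gamma}$, then (7) and (12) give $|\delta_{i+1}|\le(1-c\eta/2)|\delta_i|+\eta\ell r$. Since $\ell r=o(n^{-\gamma})$, the iterates stay in this ball. Choose $n_*=\lceil C\eta^{-1}\log n\rceil\le\ell$ so that $(1-c\eta/2)^{n_*}\le n^{-2}$. Then $|\delta_i|\le\ell r$ for $i\ge n_*$.

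For $i\ge2n_*$, apply (12) $n_*$ times to get
$$a'\delta_i=\eta\sum_{t=1}^{n_*}b_t'\Psi_{i-t}+O(\ell r^2),\qquad b_t=(I_k-\eta A_{i-t+1})\cdots(I_k-\eta A_{i-1})a,$$
with $b_1=a$. Let $\bar b_t=(I_k-\eta A)^{t-1}a$. Telescoping and (6) give $|b_t-\bar b_t|\le\ell\rho_n$. Also, $\eta\sum_t\bar b_t=A^{-1}a+O(n^{-2})$. Hence
$$|a'(\delta_i-A^{-1}\Psi)|\le\ell\max_{t\le n_*}\Big\{|(b_t-\bar b_t)'\Psi_{i-t}|+|\bar b_t'(\Psi_{i-t}-\Psi)|\Big\}+\ell r^2.\tag{13}$$
By (7), the right side is $o(\sqrt{k/n})$, uniformly in $a$, $i$, and the starting value.

Now let $\kappa<1/2$, so that $\ell r^2=o(n^{-1/2})$, and fix $a$. We show that the right side of (13) is $o_p(n^{-1/2})$, uniformly in $i$ and the starting value.

Let $\mathcal B$ be the nonrandom set of all vectors
$$(I_k-\eta A_{\tilde w_1})\cdots(I_k-\eta A_{\tilde w_{t-1}})a-\bar b_t,\qquad t\le n_*,\quad \tilde w_1,\dots,\tilde w_{t-1}\in\mathcal W^*.$$
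It contains zero, and its elements have length at most $\ell\rho_n$. The members of $\mathcal O_n$ are bounded Lipschitz functions of $\operatorname{logit}p$ on an interval of length at most $2\log n$. So the log covering number of $\mathcal W^*$ in sup norm is at most $\ell/\epsilon$. Changing each $\tilde w_j$ by $\epsilon$ moves the displayed vector by at most $Cn_*\epsilon$. Thus the Euclidean log covering number of $\mathcal B$ is also at most $\ell/\epsilon$.

Condition on the regressors. By Hoeffding's inequality, the process $\sqrt n\,b'\Psi_{\tilde w}$ on $\mathcal B\times\mathcal W^*$ is sub-Gaussian for the $L^2(P_n)$ distance between the functions $\tilde w(V)b'\xi$. By Lemmas 1A(ii) and 3A(iii), $P_n(b'\xi)^2\le\ell|b|^2$ for all $b$, $wp\to1$. These functions therefore have radius at most $\ell\rho_n$ and log covering number at most $\ell/\epsilon$. Dudley's bound gives
$$\sup_{\mathcal B\times\mathcal W^*}|b'\Psi_{\tilde w}|=O_p\big(\ell\sqrt{\rho_n/n}\big).$$

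Next, for each $t\le n_*$, apply Lemma 2A with $d=1$ to the functions
$$\tau\mathbf 1\{|\bar b_t'W|\le K\}\,\bar b_t'\xi\,(\tilde w-w_n)(V)\,\varepsilon,\qquad\tilde w\in\mathcal W^*.$$
They have mean zero and $L^2$ norm at most $\ell\rho_n$. The indicators equal one for all observations and all $t$, $wp\to1$. So, $wp\to1$,
$$\max_t\sup_{\mathcal W^*}|\bar b_t'(\Psi_{\tilde w}-\Psi)|\le\ell(\rho_n+n^{-1/3})^{1/2}n^{-1/2}.$$
Since $\rho_n$ is negligible, the claim about (13) follows.

Finally, uniformly in $a$,
$$n\operatorname{Var}\big(a'A^{-1}\Psi-a'A_w^{-1}\Psi_w\big)\le C\|A^{-1}-A_w^{-1}\|^2+C\|((w_n-w)\sigma)(V)\|_4^2\to0.$$
Summing over an orthonormal basis gives (2). The variable $a'A^{-1}\Psi$ is an average of centered iid terms with variance $a'\Lambda_wa+o(1)\ge c$ and fourth moment at most $\ell$. Lyapunov's theorem gives (3). □

**LEMMA 4A:** *Assume A0 through A3, and let $\gamma$ be as in the definition. Let $t_n=(\log n)^c$ with $c<1$ small enough. There is a negligible $\rho_n$ such that the following holds $wp\to1$. For all $|\delta|\le n^{-\gamma}$ and all $x_1<-t_n$, $x_2>t_n$ with $|x_1|,|x_2|\le(\log n)^2$, the function $H^*$ equal to $0$ below $x_1$, to $\hat F_\phi$ on $[x_1,x_2)$, and to $1$ from $x_2$ on satisfies $\int|H^*-F|\le\rho_n$.*

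**PROOF.** By Lemma 1A(i), we may choose $c$ so that $g\ge n^{-\gamma}$ on $|v|\le t_n+3$. By (10) and Lemma 1A(iii) with $\psi=D^2$, $PD^2(V)\le\ell n^{-2\gamma}$. Hence $\int_{|v|\le t_n+1}D^2\le\ell n^{-\gamma}$.

The function $F$ is Lipschitz and $\hat F_\phi$ is monotone. So if $|D(t)|=x$, then $|D|\ge x/2$ on an interval of length $x/C\le1$ adjacent to $t$. It follows that $\sup_{|t|\le t_n}|D(t)|\le\ell n^{-\gamma/3}$. Using monotonicity in the tails,
$$\int|H^*-F|\le\ell n^{-\gamma/3}+\ell\,\mathbb P\{|u|>t_n\}+\mathbb E(|u|-t_n)^+.$$
This is negligible because $u$ has moments of all orders. □

**PROOF OF LEMMA 5.** Both $\log p$ and $\log(1-p)$ are 1-Lipschitz in $\operatorname{logit}p$. By (4), so is $\log\hat\Omega_\phi$, unless $\hat\Omega_\phi\equiv0$. Thus the clipped function lies in $\mathcal O_n$ with $L_n=c_n$.

Let $\kappa<1/2$ and $|\delta|\le n^{-1/4}$. Then $\max_j|T_j-V_j|\le K\sqrt k\,n^{-1/4}\le1$, so $|T_\pm|\le K+1$. Since $g\ge n^{-1/4}$ on $|v|\le t_n+3$, $wp\to1$ some $V_j$ exceeds $t_n+2$ and some $V_j$ is below $-t_n-2$. Lemma 4A therefore applies with $x_1=T_-$ and $x_2=T_+$.

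Let $\Omega_F(p)=\int\min\{F/p,(1-F)/(1-p)\}$, so that $\Omega_F\circ F=w_F$. Let $w_n(v)$ be $[\Omega_F(\bar p)]_n$ at $p=F(v)$. The weight (4) is the same integral with $H^*$ in place of $F$. Hence
$$|\hat\Omega_\phi(\bar p)-\Omega_F(\bar p)|\le\rho_n/(p(1-p)),$$
and so $(w_\phi-w_n)^2\sigma^2\le c_n\rho_n$. This gives part (i) of the definition.

Clearly $w_n\to w_F$ uniformly on bounded sets. Also,
$$w_F(v)\sigma^2(v)=\operatorname{Cov}(u,\mathbf 1\{u>v\}),\tag{14}$$
so $\Omega_F(p)\sqrt{p(1-p)}\le\sqrt{\operatorname{Var}u}$. Since $p(1-p)\le\bar p(1-\bar p)$, $w_n\sigma$ is bounded. □

**PROOF OF THEOREM 6.** Since $c_n/\eta=o(\eta^{-2})$, the bound of Theorem 3 holds from iteration $\lfloor i(n)/2\rfloor$ on. If $\kappa<1/2$, that iterate is within $n^{-1/4}$ of $\beta_0$. Apply Lemma 5 and Theorem 4 to the remaining iterations. □

**PROOF OF THEOREM 7.** We first show that $\hat\Omega_\phi\ge c$ for all $\phi$, $wp\to1$. With $H=\hat F_\phi(T)$, (9) and Lemma 3A give
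$$P_nH(1-H)=P_n(Y-H)^2\ge P\sigma^2(V)-o(1)\ge2\theta$$
for a constant $\theta>0$. So at least a fraction $\theta$ of the observations have $H(1-H)\ge\theta$. By monotonicity, $\hat F_\phi(1-\hat F_\phi)\ge\theta$ on the interval spanned by their index values. By Lemmas 1A(i) and 3A(i), this interval has length at least $c$. Now use (5).

Take $c_n=(\log n)^2$. We have $T_+-T_-=O(\log n)$ uniformly over $|\delta|\le n^{-1/4}$, and uniformly over bounded sets when $k$ is fixed. On these sets, by (5), clipping has no effect. So the results of Section 2 apply there to the undamped mapping, with $\eta=1$.

(i) Apply Lemma 5 and Theorem 4. Differentiation shows that $fw_F=F\dot\nu+(1-F)\dot\pi$. If $f$ is log-concave, then $\dot\nu,\dot\pi\in[0,1]$ (Heckman and Honoré, 1990, Proposition 1), a fact also used by Dominitz and Sherman (2005). In that case $A_{w_F}\preceq\mathbb E\xi\xi'\preceq I_k$.

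(ii) With $A,\Psi$ as in the proof of Theorem 4, let $d_i=\delta_i-A^{-1}\Psi$ and $y_i=|d_i|+n^{-1/2}$. While the iterates remain in the ball, (6), (7), and (12) give
$$|d_{i+1}-(I_k-A)d_i|\le\rho\,y_i$$
for some negligible $\rho$. Let $a$ be a leading unit eigenvector of $A$, and let $\vartheta=\|A\|-1=\|I_k-A\|\ge1+c$. By induction, $y_i\le(\vartheta+\rho)^iy_0$ and
$$|a'd_i|\ge\vartheta^i|a'd_0|-i\rho(\vartheta+\rho)^iy_0.$$
At $i=\lceil\log n/\log\vartheta\rceil$ we have $i\rho\to0$ and $\vartheta^i\ge n$. Moreover, $y_0=O_p(n^{-1/2})$, and $\sqrt n\,a'd_0$ is asymptotically normal with variance bounded away from zero. So the right side tends to infinity in probability. The iterates therefore cannot all have remained in the ball.

(iii) Here $S_n(\tilde\beta)=o_p(n^{-1/2})$. Parts (i) and (iii) of Lemma 1 give $|\tilde\beta-\beta_0|\le\ell r$ $wp\to1$. Lemma 2, Lemma 5, (6), and (7) then give $\tilde\beta-\beta_0=A^{-1}\Psi+o_p(n^{-1/2})$. Finish as in the proof of Theorem 4. □

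**PROOF OF THEOREM 8.** (i) Put $\psi=A_{w_F}^{-1}w_F(V)\xi\varepsilon$ and $\psi^*=\mathcal I^{-1}\dot\lambda(V)\xi\varepsilon$. Since $\dot\lambda\sigma^2=f$, both $\operatorname{Cov}(\psi,\psi^*)$ and $\operatorname{Var}\psi^*$ equal $\mathcal I^{-1}$. Hence $\Lambda_{w_F}-\mathcal I^{-1}=\operatorname{Var}(\psi-\psi^*)$.

Because $g(v\mid W)>0$, the matrix $\operatorname{Var}(W\mid V=v)$ is nonsingular. So the difference vanishes if and only if $w_F(v)A_{w_F}^{-1}=\dot\lambda(v)\mathcal I^{-1}$ for all $v$, that is, if and only if $w_F/\dot\lambda$ is a constant $s^2$. By (14), this means
$$\int_v^\infty(t-\mathbb Eu)f(t)\,dt=s^2f(v)\quad\text{for all }v.$$
Differentiating shows that this holds exactly when $f$ is a normal density.

(ii) The expression in brackets defining $\Omega^*_\phi$ is $\ell$-Lipschitz in $\operatorname{logit}p$. So $\Omega_\phi^*$ is a weighting rule for a suitable $L_n$. Let $w_n$ be the weight obtained by replacing $\hat F_\phi$ with $F$ and integrating over $\mathbb R$.

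Uniformly over $|\delta|\le1$, $\bar T=O_p(1)$. So Lemma 4A applies with $x_1,x_2=\bar T\mp\log n$, for any admissible $\gamma$. The integrand vanishes when $\hat F_\phi(t)\in\{0,1\}$, and it is Lipschitz in $\hat F_\phi(t)$ with constant $C/(h_n\bar p(1-\bar p))$. Hence $(w_\phi-w_n)^2\sigma^2\le\ell\rho_n$.

Substituting $y=\lambda(t)$ shows that, before clipping, $1/w_n$ is an average of $1/\dot\lambda(\lambda^{-1}(y))$ over $|y-\operatorname{logit}\bar p|\le h_n$. Thus $w_n\to\dot\lambda$ uniformly on bounded sets. By A1, $w_n\le C(2+|\lambda|)^C$, so $w_n\sigma$ is bounded. The rule therefore settles at $\dot\lambda$. Apply Theorems 3 and 4 as in the proof of Theorem 6, and note that $\Lambda_{\dot\lambda}=\mathcal I^{-1}$. □
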